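\documentclass[onecolumn,prx,notitlepage,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{alg}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\avg}{\operatorname*{avg}}
\newcommand{\esnap}{\mathbf{e}_{\mathrm{snap}}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{An Unconditional Quantum Privacy Advantage in Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
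Shared gradients can reveal the data from which they were computed, and trainable quantum models suffer from this just as classical ones do. We address the question that this leaves open: \emph{Can quantum resources give a learning task a level of privacy that no classical protocol attains?} We answer yes, without computational assumptions, when each client responds once to an untrusted server. If all messages are classical, an efficient server can reconstruct the individual gradients with total squared error at most twice that of their reported sum. If the server distributes an entangled state, the mean of $N$ gradients in $D$ dimensions can be estimated with squared error $\mathcal{O}(D\log N/(\tau N)^2)$, while each client changes the server's state by at most $\tau$. The state is never verified, and privacy holds against an unbounded server that controls all other clients. For a basic task with $d$-bit records, every classical protocol with nearly optimal risk exposes almost all records exactly. At the same risk, the quantum protocol exposes any record with probability $e^{-\Omega(\sqrt d)}$. Finally, we determine up to logarithmic factors the optimal error of all such protocols under $(\epsilon,\delta)$ local privacy. The quantum rate differs from the classical rate by one new term, $D/(N^2\epsilon\delta)$, which identifies when an advantage is possible and how large it can be.
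\end{abstract}

\maketitle

\section{Introduction}

In federated learning, clients keep their records and send gradients to a server, which averages them \cite{mcmahan}. The server needs only the average, but it sees each gradient, and a single gradient can be enough to recover a record \cite{zhu}.

Each classical remedy has a price. A trusted curator can hide all $N$ clients behind one sample of noise. Without a curator every client must add its own noise, and the error of the sum grows by a factor $\sqrt N$ \cite{bno,css,djw}. Secure aggregation avoids this loss as long as enough clients are honest \cite{bonawitz}, and fails when the server supplies the other clients itself \cite{boenisch}. Joint generation of the noise by multiparty computation requires further interaction, together with an honest majority or a computational assumption \cite{dkmmn,mcgregor}.

Quantum machine learning has been proposed as a way out. Kumar et al.\ argued that highly expressive variational quantum circuits (VQCs) resist gradient inversion \cite{kumar}. Heredge et al.\ then examined the prospects of a privacy advantage systematically \cite{heredge}. They observed that a dynamical Lie algebra (DLA) of polynomial dimension, the usual route to trainability, makes the gradients linear in a short \emph{snapshot} of the input. They inverted this snapshot for common encodings, and suggested that any remaining advantage would rest on encodings with exponentially large frequencies. Later work has proposed further defenses \cite{dyloc} and studied differentially private training of VQCs \cite{sedrakyan,ngo}. None of these works separates a quantum protocol from all classical ones. For locally private protocols in which clients prepare and send quantum states, the advantages known to us are constant factors \cite{yoshida,nam}. We therefore ask: \emph{Is there a task on which every accurate classical protocol gives the data away, while an equally accurate quantum protocol does not?}

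We show that there is, and that averaging gradients is already such a task. Our first result is an efficient attack on every classical protocol in which each client responds once. Our second is a quantum protocol that escapes it. Each client writes its gradient as a \emph{weak} phase on a register received from the server, measures the register, and returns the classical outcome. The phases of different clients add coherently, so the sum is read out accurately. Each phase is small on every possible input state, so a dishonest server learns almost nothing about any one client. Measurement uncertainty plays the role of the curator's noise, and no coalition can subtract it. Privacy thus comes from a low-frequency encoding and places no restriction on the model being trained. Our third result is a lower bound for all quantum protocols of this kind, which shows that the gain is optimal up to logarithms. Table~\ref{tab:summary} summarizes the results.

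\begin{table}[t]
\centering
\begin{tabular}{|l|l|l|}
\hline
\textbf{Question} & \textbf{Classical protocols} & \textbf{Quantum protocols}\\
\hline\hline
Squared error of the sum, if the gradients & $\Omega(N)$ & $\mathcal{O}(D\log N)$\\
keep half of their $\Theta(1)$ prior variance & (Theorem~\ref{thm:attack}) & (Theorems~\ref{thm:accuracy} and \ref{thm:privacy})\\
\hline
Records recovered at nearly optimal & an expected fraction & none, except with\\
risk (Theorem~\ref{thm:separation}) & $1-o(1)$ & probability $e^{-\Omega(\sqrt d)}$\\
\hline
Optimal squared error of the mean under & $\mathcal R=\min\{1,\frac{D}{N\epsilon^2},\frac1{N\delta}\}$ & $\min\{\mathcal R,\frac{D}{N^2\epsilon\delta}\}$\\
$(\epsilon,\delta)$ privacy (Theorem~\ref{thm:rates}) & up to constants & up to logarithms\\
\hline
\end{tabular}
\caption{Summary of results for $N$ clients who each respond once to an untrusted server. Gradients have dimension $D$ and norm at most one, and records have $d$ bits.}
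\label{tab:summary}
\end{table}

Several ingredients are borrowed. Adding distributed numbers as phases of an entangled state goes back at least to Grover \cite{grover} and underlies Heisenberg-limited metrology \cite{glm}. It has been used for anonymous surveys \cite{vaccaro}, private sensing \cite{shettell,spencer} and gradient hiding \cite{li}. These are the closest earlier proposals. Their privacy comes from the form of the shared state, which must be trusted or checked, or from the honesty of other participants. Ours needs neither. The truncated linear phase comes from quantum gradient and mean estimation \cite{jordan,chj}. The fact that many weak coherent interactions can have a large effect while each reveals little is familiar from interaction-free measurement and communication complexity \cite{kwiat,jrs}. Our classical attack is a quantitative form of the residual-function attack \cite{hlp}. Our lower bound combines the fingerprinting method \cite{dssuv} with a new inequality for private quantum channels, which is related in spirit to the loss of Heisenberg scaling under noise \cite{dkg}.

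Section~\ref{sec:framework} sets up the framework. Section~\ref{sec:classical} gives the classical attack, and Section~\ref{sec:quantum} gives the quantum protocol and the separation. Section~\ref{sec:optimal} proves optimality. Section~\ref{sec:discussion} returns to the trainability of VQCs and describes the limits of the results, and Section~\ref{sec:conclusion} concludes.

\section{General Framework}\label{sec:framework}

Vector norms are Euclidean, and $c,C$ denote positive absolute constants that may change from line to line. A real random variable $Z$ is \emph{$v$-subgaussian} if $\E e^{\lambda Z}\le e^{v\lambda^2/2}$ for all real $\lambda$. We use the standard consequences
\begin{equation}\label{eq:subg}
\Pr(|Z|>t)\le 2e^{-t^2/(2v)},\qquad \E e^{Z^2/(4v)}\le\sqrt2 .
\end{equation}
We write $[t]_L$ for the point of $[-L,L]$ nearest to $t$.

\subsection{Gradients and Snapshots}

A VQC encodes $\mathbf x\in\R^d$ in a state $\rho(\mathbf x)$ and outputs $y_{\bm\theta}(\mathbf x)=\Tr(\mathbf U^\dagger(\bm\theta)\mathbf O\mathbf U(\bm\theta)\rho(\mathbf x))$. Let $\{i\mathbf B_\alpha\}$ be an orthonormal basis of the DLA $\g$ generated by the gates of $\mathbf U$. The ansatz is \emph{Lie algebra supported} if $\mathbf O=\sum_\alpha\mu_\alpha\mathbf B_\alpha$. In that case \cite{heredge}
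\begin{equation}\label{eq:snapshot}
y_{\bm\theta}(\mathbf x)=\bm\mu^{\mathsf T}\mathrm{Ad}_{\mathbf U(\bm\theta)}\,\esnap(\mathbf x),\qquad [\esnap(\mathbf x)]_\alpha=\Tr(\mathbf B_\alpha\rho(\mathbf x)),
\end{equation}
where $\mathrm{Ad}_{\mathbf U}$ is an orthogonal matrix. Ref.~\cite{heredge} calls recovery of the snapshot $\esnap(\mathbf x)$ a \emph{weak} privacy breach, and recovery of $\mathbf x$ a \emph{strong} one.

There are $N\ge2$ clients. Client $i$ holds a record $z_i$ and derives from it a vector $g_i\in\R^D$, scaled so that $\|g_i\|\le1$. This may be a gradient of a quantum or classical model, or a function of a snapshot. The server wants
\[
S=\sum_{i=1}^N g_i,\qquad\text{or equivalently}\qquad \bar g=S/N .
\]

\subsection{One-Pass Protocols}

\begin{definition}[One-Pass Protocol]
For $i=1,\dots,N$, the server sends a register to client $i$, who applies a channel $\Lambda^{(i)}_{z_i}$ to it and returns the output. Between clients the server may perform any operation on its memory. At the end it makes a measurement and announces an estimate. Clients share no secrets and communicate only through the server. The protocol is \emph{classical} if all messages and the server's memory are classical.
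\end{definition}

Quantum registers are finite dimensional, of any size. Contacting all clients simultaneously is a special case. In a classical protocol the clients may still run quantum circuits, add noise or use cryptography. Sharing the gradients of a VQC, as in Refs.~\cite{kumar,heredge}, is therefore a classical protocol in this sense.

\subsection{Privacy Definitions}

An \emph{attacker} on client $i$ controls the server and all other clients. It chooses the model parameters, sends the client part of an arbitrary state, and measures the reply together with the part that it kept. It has unlimited computational power. Whatever it knows about the record beforehand is described by a prior distribution for $z_i$.

\begin{definition}[Reconstruction]
Fix a prior for the record and a rule for when a guess is correct, for example that it lies within a given distance of $\mathbf x$ or of $\esnap(\mathbf x)$. The \emph{blind success probability} $p_0$ is the supremum, over fixed guesses, of the probability of being correct.
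\end{definition}

To compare protocols quantitatively we also use differential privacy, in its usual quantum form \cite{hirche}.

\begin{definition}[Local Privacy]\label{def:dp}
A protocol is \emph{$(\epsilon,\delta)$-private} if for every client $i$, all records $z,z'$, every state $\rho$ of the client's register and a reference system, and every operator $0\le T\le I$,
\[
\Tr\big[T(\Lambda^{(i)}_z\otimes\mathrm{id})(\rho)\big]\le e^\epsilon\,\Tr\big[T(\Lambda^{(i)}_{z'}\otimes\mathrm{id})(\rho)\big]+\delta .
\]
\end{definition}

For classical protocols this is ordinary local differential privacy.

\section{Gradient Recovery from Classical Protocols}\label{sec:classical}

We first show that a classical protocol cannot report the sum accurately without revealing the summands. The server follows the protocol honestly and examines its records afterwards. Let $T_i$ be everything that it has seen after client $i$ responds, including its own coins, and let $\hat S$ be its final estimate of $S$.

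\begin{alg}[Recovery by Replay]\label{alg:attack}\leavevmode\\
\textbf{Require:} The views $T_0,\dots,T_N$, the code of the protocol, and a sampler for the distribution of each record.\\
\textbf{Ensure:} Estimates $\hat g_1,\dots,\hat g_N$.
\begin{enumerate}
\item For each $i<N$, restart the protocol from $T_i$ with simulated clients $i+1,\dots,N$ holding fresh records. Subtract their vectors from the resulting estimate of the sum.
\item Let $\hat M_i$ be the average of $2N$ independent repetitions of step 1, and let $\hat M_N=\hat S$.
\item Return $\hat g_i=\hat M_i-\hat M_{i-1}$.
\end{enumerate}
\end{alg}

\begin{theorem}[Classical Recovery]\label{thm:attack}
For every classical one-pass protocol and independent records, Algorithm~\ref{alg:attack} uses $2N^2$ simulated runs and achieves
\begin{equation}\label{eq:law}
\sum_{i=1}^N\E\|\hat g_i-g_i\|^2\le2\,\E\|\hat S-S\|^2 .
\end{equation}
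\end{theorem}

\begin{proof}
Put $X=\hat S-S$ and $M_i=\E[\hat S-\sum_{k>i}g_k\mid T_i]$. Given $T_i$, the rest of the run is independent of $g_1,\dots,g_i$. Hence
\[
X_i:=\E[X\mid T_i,g_1,\dots,g_i]=M_i-\sum_{k\le i}g_k .
\]
This is a martingale with increments $M_i-M_{i-1}-g_i$. The increments are orthogonal, so
\[
\sum_i\E\|M_i-M_{i-1}-g_i\|^2\le\E\|X\|^2 .
\]
One repetition of step 1 has conditional mean $M_i$ and mean squared deviation $\E\|X-X_i\|^2\le\E\|X\|^2$. Given the real run, the errors $\hat M_i-M_i$ are independent and centered. They add at most $2\,\E\|X\|^2/(2N)$ to each of the $N$ terms.
\end{proof}

Thus, if the error of $\hat S$ is small compared with the sampling fluctuation of $S$, the server recovers most gradients with small error. It can then apply the inversion attacks of Refs.~\cite{zhu,heredge}. Encryption does not help, because the attack only reruns the protocol.

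Additional rounds do not help against an unbounded server. Independent records remain independent given the transcript $T$ of any classical protocol, the fact behind the lower bounds of Refs.~\cite{css,mcgregor}. Therefore $\sum_i\E\|g_i-\E[g_i|T]\|^2=\E\|S-\E[S|T]\|^2\le\E\|\hat S-S\|^2$.

\section{Private Aggregation with Untrusted Entanglement}\label{sec:quantum}

The idea is simplest for $D=1$. If every client rotates the same qubit by a small angle $\tau g_i$, the total angle is $\tau S$, and a measurement resolves $S$ on the scale $1/\tau$ however large $N$ is. A single client moves any state by $\mathcal O(\tau)$. Algorithm~\ref{alg:attack} is unavailable, because the server cannot copy the qubit in order to restart from it.

In higher dimension the natural phase is $\ip{g_i}{q}$, with $q$ in superposition. A dishonest server could choose $q$ long, or aligned with a suspected gradient. The client prevents this by saturating the phase. We make the saturation analytic, which will also make full reconstruction exponentially unlikely.

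\subsection{Aggregation Algorithm}

Fix a coupling strength $0<\tau\le1$, and set
\begin{equation}
L=\sqrt{24\ln N},\qquad \kappa=\tau/L,\qquad W=\sqrt{2D+L^2},\qquad \nu=N^3 .
\end{equation}
For $\sigma\in\{\pm1\}^{D\times\nu}$ define $q(\sigma)\in\R^D$ by $q_j=\nu^{-1/2}\sum_{l}\sigma_{jl}$. Each coordinate takes $\nu+1$ values, so $q$ has a binary label of $\mathcal O(D\log N)$ bits. Let
\[
h(t)=\E_\xi\,[t+\xi]_L,\qquad \xi\sim\mathcal N(0,1).
\]
The client's encoding circuit is the diagonal unitary
\begin{equation}\label{eq:V}
V(g)\ket q=e^{-i\kappa h(\ip gq)}\ket q\qquad\text{for }\|q\|\le W,
\end{equation}
which acts as the identity on all other basis states. We treat gates as exact.

\begin{alg}[Entangled Aggregation]\label{alg:agg}\leavevmode\\
\textbf{Require:} Client $i$ holds $g_i$ with $\|g_i\|\le1$.\\
\textbf{Ensure:} An estimate $\hat g$ of $\bar g$.
\begin{enumerate}
\item The server prepares $D\nu$ qubits in the state $\ket+$. Writing $\sigma$ for their $Z$ eigenvalues, it computes the label of $q(\sigma)$ into $N$ fresh registers and sends one to each client.
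\item Client $i$ applies $V(g_i)$, measures every qubit in the $X$ basis, and returns the bit string $m_i$.
\item The server applies the sign $(-1)^{(m_1\oplus\dots\oplus m_N)\cdot\mathrm{label}(q(\sigma))}$ to its own qubits. It measures each of them in the $Y$ basis, obtaining $Y_{jl}\in\{\pm1\}$.
\item The server sets $\hat S_j=(2\kappa\sqrt\nu)^{-1}\sum_lY_{jl}$ and returns the point $\hat g$ of the unit ball nearest to $\hat S/N$.
\end{enumerate}
\end{alg}

All steps take time polynomial in $N$ and $D$. The state in step 1 does not depend on the data or the model, and the replies are classical and simultaneous.

\begin{theorem}[Accuracy]\label{thm:accuracy}
For all inputs, Algorithm~\ref{alg:agg} satisf\mbox{}ies
\[
\E\|\hat g-\bar g\|^2\le\frac{40\,D\ln N}{\tau^2N^2}.
\]
\end{theorem}

\begin{proof}
The outcome $m_i$ multiplies the amplitude of $\ket\sigma$ by $(-1)^{m_i\cdot\mathrm{label}(q(\sigma))}$, and step 3 removes these signs. The server is left with a uniform superposition $\Phi$ in which $\ket\sigma$ carries the product of the $N$ phases in Eq.~\eqref{eq:V}. Let $\Phi_0$ be the uniform superposition with phases $e^{-i\kappa\ip S{q(\sigma)}}$.

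We first compare these states. For uniform $\sigma$, the coordinates $q_j$ are independent and $1$-subgaussian. By Eq.~\eqref{eq:subg},
\[
\Pr(\|q\|>W)\le2^{D/2}e^{-W^2/4}\le e^{-L^2/4}.
\]
Put $t_i=\ip{g_i}q$. The variable $Z=t_i+\xi$ is $2$-subgaussian, so Jensen's inequality gives
\[
\E\,(h(t_i)-t_i)^2\le\E\,([Z]_L-Z)^2\le\int_0^\infty4v\,e^{-(L+v)^2/4}\,dv\le8e^{-L^2/4}.
\]
Since $e^{-L^2/8}=N^{-3}$ and $\kappa\le1$,
\begin{equation}\label{eq:close}
\|\Phi-\Phi_0\|\le(\sqrt8\,N\kappa+2)\,e^{-L^2/8}\le5/N^2 .
\end{equation}

The state $\Phi_0$ is a product state in which $\E Y_{jl}=\sin(2\kappa S_j/\sqrt\nu)$. On this state $\hat S_j$ has variance at most $1/(4\kappa^2)$ and bias at most $\tfrac23\kappa^2|S_j|^3/\nu$. As $\|S\|\le N$,
\[
\E_{\Phi_0}\|\hat S-S\|^2\le\frac D{4\kappa^2}+\frac{N^6}{\nu^2}=\frac{6D\ln N}{\tau^2}+1 .
\]
Projection onto the ball does not increase the error and ensures that $\|\hat g-\bar g\|^2\le4$. By Eq.~\eqref{eq:close}, replacing $\Phi_0$ with $\Phi$ adds at most $20/N^2$ to the expected squared error. The claim follows because $21\le34\ln2$.
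\end{proof}

Up to the logarithm, this is the error of a trusted curator who releases $S$ with Gaussian noise of standard deviation $1/\tau$ in each coordinate.

\subsection{Privacy Against an Arbitrary Server}

\begin{theorem}[Privacy]\label{thm:privacy}
The following hold for every client who follows step 2, against every attacker and for every prior.
\begin{enumerate}
\item[(a)] The client's channel is $(\epsilon,8\tau^2/\epsilon)$-private for all $0<\epsilon\le1$.
\item[(b)] For every real attribute $f(z)$ of finite variance, every estimate $A$ obeys
\[
\E(A-f(z))^2\ge(1-16\tau^2)\Var f(z).
\]
\item[(c)] The probability $p$ of reconstructing the record is at most $(\sqrt{p_0}+\tau)^2$. Moreover, for every integer $m\ge0$,
\begin{equation}\label{eq:recon}
p\le2\binom{D+m}{m}p_0+250\,W^2e^{-m/W}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
We only strengthen the attacker by returning the register unmeasured. Condition on its choice of model parameters, and purify its input to a unit vector $\Psi$. It then measures $\Psi_g=V(g)\Psi$. Since $|\kappa h|\le\tau$,
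\begin{equation}\label{eq:weak}
\|\Psi_g-\Psi\|\le\tau\qquad\text{for all $g$ and $\Psi$.}
\end{equation}

(a) Let $P_g=\|T^{1/2}\Psi_g\|^2$ be the acceptance probability of a test. Equation~\eqref{eq:weak} gives $\sqrt{P_g}\le\sqrt{P_{g'}}+2\tau$. Thus $P_g\le(1+\epsilon)P_{g'}+4(1+1/\epsilon)\tau^2$.

(b) Center $f$ and $A$, and realize $A$ as the outcome of a projective measurement on a larger space. For two records $z,z'$, Eq.~\eqref{eq:weak} gives
\[
|\E_zA-\E_{z'}A|\le2\tau\big(\sqrt{\E_zA^2}+\sqrt{\E_{z'}A^2}\big).
\]
Drawing $z,z'$ independently from the prior, we get
\[
|\E[fA]|=\big|\E\big[f(z)(\E_zA-\E_{z'}A)\big]\big|\le4\tau\sqrt{\Var f\,\Var A}.
\]
The correlation of $A$ with $f$ is at most $4\tau$ in absolute value, which proves the claim.

(c) Let $\Pi_z$ be the measurement operator of the event that the guess is correct for $z$. Then $0\le\Pi_z\le I$, $\E\,\Pi_z\le p_0I$, and $p=\E\|\Pi_z^{1/2}\Psi_{g(z)}\|^2$. The first bound follows from Eq.~\eqref{eq:weak} and the triangle inequality.

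For the second we use a dimension count, as in Ref.~\cite{fggs}. The function $h$ is the Gaussian convolution of a function bounded by $L$. It is therefore entire, with $|h(t+iy)|\le Le^{y^2/2}$. On the strip $|y|\le1$ we have $|e^{-i\kappa h}|\le e^{\sqrt e}<5.5$.

Bernstein's theorem \cite[Theorem 8.2]{trefethen} concerns a function that is analytic and bounded by $K$ inside the ellipse with foci $\pm1$ and sum of semiaxes $\varrho>1$. It states that such a function is within $2K\varrho^{-m}/(\varrho-1)$ of a polynomial of degree $m$ on $[-1,1]$. Rescale the interval to $[-W,W]$ and take $\varrho=1+1/W$, so that the ellipse lies in the strip. We obtain a polynomial that approximates $e^{-i\kappa h}$ on $[-W,W]$ to within $\eta=11We^{-m/(2W)}$.

Hence $V(g)$ is within $\eta$, in operator norm, of a polynomial of degree $m$ in $g$ with operator coefficients. All the states $\Psi_g$ are then within $\eta$ of a single subspace of dimension at most $\binom{D+m}m$. If $P$ projects onto it,
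\[
\|\Pi_z^{1/2}\Psi_g\|^2\le2\|\Pi_z^{1/2}P\Psi_g\|^2+2\eta^2\le2\Tr(\Pi_zP)+2\eta^2 .
\]
Averaging over $z$ proves Eq.~\eqref{eq:recon}.
\end{proof}

Parts (b) and (c) apply to snapshots as well as to inputs, so they limit both weak and strong breaches. Part (a) alone would allow a record to be disclosed in full with probability of order $\tau^2$. Equation~\eqref{eq:recon} excludes this when the record has enough entropy.

\subsection{Separation for a Learning Task}

Theorem~\ref{thm:attack} leaves open whether a classical learner could succeed by computing something other than a sum. We now exclude this for a basic task.

Draw $\mathbf w$ uniformly from $[-1,1]^d$. Given $\mathbf w$, draw records $\mathbf x_1,\dots,\mathbf x_N\in\{\pm1\}^d$ with independent entries and mean $\mathbf w$. The task is to learn $\mathbf w$, and the \emph{risk} of an estimate is $\E\|\hat{\mathbf w}-\mathbf w\|^2$. In the language of VQCs, this is learning the mean snapshot of the product encoding with $\langle Z_j\rangle=x_j$. A learner with all the raw data does best with the posterior mean $\mathbf w^*$, and the standard Beta--binomial formulas give
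\begin{equation}\label{eq:bayes}
\mathbf w^*=\frac{\sum_i\mathbf x_i}{N+2},\qquad
\E\|\hat{\mathbf w}-\mathbf w\|^2=R^*+\E\|\hat{\mathbf w}-\mathbf w^*\|^2,\qquad R^*=\frac{2d}{3(N+2)} .
\end{equation}
As is usual in privacy analysis, attackers are told the population distribution, that is, $\mathbf w$. This applies to both sides of the comparison.

\begin{theorem}[Privacy Advantage]\label{thm:separation}
For this task the following hold.
\begin{enumerate}
\item[(a)] If a classical one-pass protocol has risk at most $(1+\gamma)R^*$, then an attacker using Algorithm~\ref{alg:attack} recovers all but an expected fraction $3\gamma$ of the $Nd$ input bits.
\item[(b)] Algorithm~\ref{alg:agg} attains risk at most $(1+\gamma)R^*$ with $\gamma=60\,d\ln N/(\tau^2N)$.
\item[(c)] Take $N=d^6$ and $\tau=d^{-3/2}$, so that $\gamma=\mathcal O(d^{-2}\log d)$. Every classical one-pass protocol meeting the risk bound in (b) lets the server recover exactly an expected fraction $1-\mathcal O(d^{-1}\log d)$ of the records. Against Algorithm~\ref{alg:agg}, an attacker who outputs a guess for each client gets at least one record right with probability $e^{-\Omega(\sqrt d)}$.
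\end{enumerate}
\end{theorem}

\begin{proof}
(a) Condition on $\mathbf w$ and apply Theorem~\ref{thm:attack}, whose proof needs no norm bound, with $g_i=\mathbf x_i$ and $\hat S=(N+2)\hat{\mathbf w}$. After averaging over $\mathbf w$, Eq.~\eqref{eq:bayes} gives
\[
\sum_i\E\|\hat g_i-\mathbf x_i\|^2\le2(N+2)^2\gamma R^*\le3\gamma Nd .
\]
Round each entry of $\hat g_i$ to its sign. Every wrong bit contributes at least $1$ to the left side.

(b) Use $g_i=\mathbf x_i/\sqrt d$ and $\hat{\mathbf w}=N\sqrt d\,\hat g/(N+2)$. By Theorem~\ref{thm:accuracy},
\[
\E\|\hat{\mathbf w}-\mathbf w^*\|^2\le\frac{40d^2\ln N}{\tau^2(N+2)^2}\le\gamma R^* .
\]

(c) By (a), the expected fraction of records containing a wrong bit is at most $3\gamma d$. For the quantum protocol, fix a client. Given $\mathbf w$, the other records are independent of its record and may be handed to the attacker. The blind success probability is $p_0=\prod_j(1+|w_j|)/2$, which has mean $(3/4)^d$. Apply Eq.~\eqref{eq:recon} with $m=\lfloor d/100\rfloor$. Then $\binom{d+m}m\le(101e)^{d/100}\le e^{0.06d}$ and $W=\mathcal O(\sqrt d)$, so the averaged bound is $e^{-\Omega(\sqrt d)}$. A union bound over the $d^6$ clients completes the proof.
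\end{proof}

The task is computationally trivial, so this advantage does not come from a quantum speedup.

\section{Optimal Trade-off between Accuracy and Privacy}\label{sec:optimal}

We now determine how large the advantage can be. Let $\mathcal E_{\mathrm q}$ be the infimum, over $(\epsilon,\delta)$-private one-pass protocols, of the worst-case error $\sup_{g_1,\dots,g_N}\E\|\hat g-\bar g\|^2$. Let $\mathcal E_{\mathrm{cl}}$ be the same infimum over classical protocols. Put
\[
\mathcal R=\min\Big\{1,\ \frac D{N\epsilon^2},\ \frac1{N\delta}\Big\},
\]
with the convention $1/0=\infty$.

\begin{theorem}[Optimal Rates]\label{thm:rates}
There is an absolute constant $\epsilon_0>0$ such that, for all $D\ge1$, $N\ge2$, $0<\epsilon\le\epsilon_0$ and $0\le\delta\le\epsilon$, we have $c\mathcal R\le\mathcal E_{\mathrm{cl}}\le C\mathcal R$ and
\begin{equation}
c\min\Big\{\mathcal R,\ \frac D{N^2\epsilon\delta\ln(ND)}\Big\}\ \le\ \mathcal E_{\mathrm q}\ \le\ C\min\Big\{\mathcal R,\ \frac{D\ln N}{N^2\epsilon\delta}\Big\}.
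\end{equation}
\end{theorem}

Ignoring logarithms, the new term beats the last two terms of $\mathcal R$ exactly when $\delta\gg\epsilon/N$ and $N\gg D/\epsilon$. Three cases are worth recording.
\begin{itemize}
\item For $\delta=0$, entanglement and quantum memory improve the error by at most a constant factor.
\item For $\delta=1/N$ and $D/\epsilon\ll N\ll D/\epsilon^2$, classical protocols have constant error, while the quantum error is about $D/(N\epsilon)\ll1$.
\item For $\delta=\epsilon$ and $N\gg D/\epsilon$, the quantum error is about $D/(N\epsilon)^2$, that of a trusted curator's Gaussian mechanism. The classical error is larger by a factor of about $N\epsilon/D$.
\end{itemize}

\subsection{Influence of a Single Client}

The following lemma is the main step. It splits a client's influence on the output into a part that adds in quadrature over the clients and a part of order $\sqrt{\epsilon\delta}$ that may add linearly.

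\begin{lemma}[Influence Bound]\label{lem:influence}
Run an $(\epsilon,\delta)$-private one-pass protocol, with $0\le\delta\le\epsilon\le1$, on independent, finitely supported records. There are linear maps $R_i$ from bounded real functions $\varphi$ of the output into Hilbert spaces such that $\sum_i\|R_i\varphi\|^2\le\E\varphi^2$ and, for every client $i$ and every record $z$ in its support,
\begin{equation}\label{eq:influence}
\big|\E[\varphi\mid z_i=z]-\E\varphi\big|\le5\epsilon\,\|R_i\varphi\|+9\sqrt{\epsilon\delta}\,\|\varphi\|_\infty .
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathcal C_{i,z}$ be the channel of client $i$ with record $z$, followed by the server's next operation. Let $\mathcal C_i$ be its average over $z_i$. Starting from the server's initial state $\rho_0$, put $\rho_i=\mathcal C_i(\rho_{i-1})$. Let $F_N$ be the integral of $\varphi$ against the final measurement, and put $F_{i-1}=\mathcal C_i^\dagger(F_i)$. All $F_i$ have norm at most $M=\|\varphi\|_\infty$.

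Fix $i$, write $F=F_i$ and $G=F_{i-1}$, and let $\psi$ purify $\rho_{i-1}$. With $K$ ranging over the Kraus operators of $\mathcal C_i$, define
\[
R_i\varphi=\bigoplus_K(FK-KG)\psi .
\]
Since $\sum K^\dagger FK=G$ and $\sum K^\dagger K=I$, expansion gives
\[
\|R_i\varphi\|^2=\Tr\rho_iF_i^2-\Tr\rho_{i-1}F_{i-1}^2 .
\]
The sum telescopes to at most $\Tr\rho_NF_N^2\le\E\varphi^2$.

For $\lambda>0$ and a channel $\mathcal D$ with Kraus operators $K$, set
\[
Q_\pm(\mathcal D)=\sum_K\big\|\lambda(FK-KG)\psi\pm K\psi\big\|^2 .
\]
These quantities are rescaled acceptance probabilities of physical tests. To see this, put $\beta=1+\lambda M$, add one reference qubit, and define
\[
\chi=\sqrt\beta\,\ket0\psi-\frac\lambda{\sqrt\beta}\ket1G\psi,\qquad
A_\pm=\frac1{\sqrt\beta}\bra0\otimes(\lambda F\pm I)+\sqrt\beta\,\bra1\otimes I .
\]
Then $Q_\pm(\mathcal D)=\sum_K\|A_\pm K\chi\|^2$, and both $\|\chi\|^2$ and $\|A_\pm\|^2$ are at most $2\beta$. Apply Definition~\ref{def:dp} in both directions to the normalized state and test, and average over $z'$. Since $e^\epsilon-1\le2\epsilon$,
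\begin{equation}\label{eq:Q}
|Q_\pm(\mathcal C_{i,z})-Q_\pm(\mathcal C_i)|\le2\epsilon\,Q_\pm(\mathcal C_i)+4\delta\beta^2 .
\end{equation}
Write $u=\|R_i\varphi\|$. Expanding the squares gives
\[
Q_+(\mathcal D)-Q_-(\mathcal D)=4\lambda\big(\Tr F\mathcal D(\rho_{i-1})-\Tr G\rho_{i-1}\big),\qquad
Q_+(\mathcal C_i)+Q_-(\mathcal C_i)=2(\lambda^2u^2+1).
\]
The first expression vanishes for $\mathcal D=\mathcal C_i$, and equals $4\lambda(\E[\varphi|z_i=z]-\E\varphi)$ for $\mathcal D=\mathcal C_{i,z}$. Add the two cases of Eq.~\eqref{eq:Q}, and use $\beta^2\le2+2\lambda^2M^2$ and $\delta\le\epsilon$. This yields
\[
\big|\E[\varphi|z_i=z]-\E\varphi\big|\le\lambda(\epsilon u^2+4\delta M^2)+5\epsilon/\lambda .
\]
The infimum over $\lambda$ is $2\sqrt{5\epsilon^2u^2+20\epsilon\delta M^2}$, which proves Eq.~\eqref{eq:influence}.
\end{proof}

\subsection{Proof of the Optimal Rates}

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
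\emph{Upper bounds.} Returning zero has error at most $1$. Sending $g_i/\delta$ with probability $\delta$, and zero otherwise, is $(0,\delta)$-private and has error at most $1/(N\delta)$. For $\epsilon\le1$, Duchi, Jordan and Wainwright give an unbiased $(\epsilon,0)$-private randomizer of the unit ball whose output has norm $\mathcal O(\sqrt D/\epsilon)$ \cite{djw}. Averaging its outputs has error $\mathcal O(D/(N\epsilon^2))$. These messages can be rounded to finite alphabets at negligible cost. The remaining term follows from Theorems~\ref{thm:accuracy} and \ref{thm:privacy}(a) with $\tau^2=\epsilon\delta/8$.

For the lower bounds, fix a private protocol with worst-case error $\alpha^2$. Two inputs that differ only in whether $g_1$ is a unit vector or its negative give output distributions within total variation distance $e^\epsilon-1+\delta\le1/2$. Hence
\begin{equation}\label{eq:twopoint}
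\alpha^2\ge1/(4N^2).
\end{equation}

\emph{Step 1: Accuracy forces correlation with the records.} Fix $n\le N$, to be chosen later. Give the first $n$ clients $g_i=x_i/\sqrt D$, where the $x_i\in\{\pm1\}^D$ have independent entries and common mean $p$. Give the other clients zero. Set
\[
r^2=8\pi^2\Big(\frac{N^2\alpha^2}{n^2}+\frac1n\Big),\qquad B=r\sqrt D,
\]
and suppose for now that $r\le1/2$. Let $f$ be the projection of $(N\sqrt D/n)\hat g$ onto $[-r,r]^D$. Then $\|f\|\le B$, and for $p$ in this cube $\E_p\|f-p\|^2\le Dr^2/(4\pi^2)$.

Average over $p$ with density $\omega(p)=\prod_jr^{-1}\cos^2(\pi p_j/2r)$, for which $\int\|\nabla\ln\omega\|^2\omega=D\pi^2/r^2$. Integration by parts and the Cauchy--Schwarz inequality give
\[
\int\sum_j\partial_j\E_pf_j\ \omega=D-\int\ip{\E_pf-p}{\nabla\ln\omega}\,\omega\ge D/2 .
\]
Fix a point $p$ at which $\sum_j\partial_j\E_pf_j\ge D/2$. In terms of the scores $s_{ij}=(x_{ij}-p_j)/(1-p_j^2)$, this reads
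\begin{equation}\label{eq:finger}
\sum_{i\le n}\E\ip{s_i}f\ge D/2 .
\end{equation}
The scores are independent, centered and $2$-subgaussian, and $|s_{ij}|\le2$. We write $s(x)$ for the score vector of a record $x$, $\avg_x$ for the average over an independent record, and $\E_{i,x}$ for expectation given $x_i=x$. Since $\avg_xs(x)=0$, any vector $v$ determined by the server's view satisfies
\begin{equation}\label{eq:decouple}
\E\ip{s_i}v=\avg_x\,(\E_{i,x}-\E)\ip{s(x)}v .
\end{equation}

\emph{Step 2: Correlation in classical protocols.} Let $v_i=\E[s_i|T_i]$. Privacy implies $|(\E_{i,x}-\E)\varphi|\le2\epsilon\E|\varphi|+2\delta\|\varphi\|_\infty$ for every function $\varphi$ of $T_i$. By Eq.~\eqref{eq:decouple},
\[
\E\|v_i\|^2=\E\ip{s_i}{v_i}\le2\epsilon\sqrt{2\E\|v_i\|^2}+8\delta D,
\]
so $\E\|v_i\|^2\le C(\epsilon^2+\delta D)$. The score $s_i$ is independent of $T_{i-1}$, and is independent of $f$ given $T_i$. Therefore
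\[
\E\ip{s_i}f=\E\ip{v_i}{\E[f|T_i]-\E[f|T_{i-1}]}.
\]
The mean squared norms of these martingale increments sum to at most $B^2$. Thus
\begin{equation}\label{eq:corrcl}
\sum_i\E\ip{s_i}f\le CB\sqrt{n\epsilon^2+n\delta D}.
\end{equation}

\emph{Step 3: Correlation in quantum protocols.} Let $\ell^2=24\ln(ND)$. For each $x$, split the function $Z_x=\ip{s(x)}f$ of the output as
\[
Z_x=Y_x+X_x,\qquad Y_x=[Z_x]_{B\ell}.
\]
By Eq.~\eqref{eq:subg},
\[
\avg_x\Pr(|Z_x|>B\ell)\le\eta:=2(ND)^{-6},\qquad\text{and so}\qquad\avg_x\E X_x^2\le4DB^2\eta .
\]
Equation~\eqref{eq:decouple} becomes
\begin{equation}\label{eq:three}
\sum_i\E\ip{s_i}f=\sum_i\avg_x(\E_{i,x}-\E)Y_x+\E\sum_iX_{x_i}-n\avg_x\E X_x .
\end{equation}
The last term is at most $2nB\sqrt{D\eta}\le CB$ in absolute value.

For the first term we apply Lemma~\ref{lem:influence}. By linearity of $R_i$, and because the scores are uncorrelated with variance at most $2$,
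\[
\avg_x\|R_iY_x\|\le\avg_x\|R_iZ_x\|+\avg_x\|R_iX_x\|\le\Big(2\sum_j\|R_if_j\|^2\Big)^{1/2}+2B\sqrt{D\eta}.
\]
The lemma also gives $\sum_{i,j}\|R_if_j\|^2\le B^2$. The first term of Eq.~\eqref{eq:three} is therefore at most
\[
CB\big(\epsilon\sqrt n+n\ell\sqrt{\epsilon\delta}+1\big).
\]

For the second term let $J=\{i:\ip{s_i}f>B\ell\}$, so that $\sum_iX_{x_i}\le B\|\sum_{i\in J}s_i\|$. Privacy gives $\E|J|\le n(e^\epsilon\eta+\delta)$. For a fixed set $J'$ of size $k$, Eq.~\eqref{eq:subg} gives
\[
\Pr\Big(\Big\|\sum_{i\in J'}s_i\Big\|^2>8k(D+k\ell^2)\Big)\le e^{-k\ell^2}.
\]
By a union bound, no set violates this inequality except with probability $2ne^{-\ell^2}$. On that exceptional event the norm is still at most $2n\sqrt D$. The second term is thus at most
\[
CB\big(\sqrt{D\,\E|J|}+\ell\,\E|J|+1\big)\le CB\big(\sqrt{n\delta D}+n\ell\delta+1\big).
\]
Since $\delta\le\sqrt{\epsilon\delta}$, we conclude that
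\begin{equation}\label{eq:corrq}
\sum_i\E\ip{s_i}f\le CB\sqrt{1+n\epsilon^2+n\delta D+n^2\epsilon\delta\ell^2}.
\end{equation}

\emph{Step 4: Choice of $n$.} Put $a=0$ in the classical case and $a=\epsilon\delta\ell^2/D$ in the quantum case. Comparing Eq.~\eqref{eq:finger} with Eq.~\eqref{eq:corrcl} or Eq.~\eqref{eq:corrq} gives an absolute constant $c_1>0$ such that
\begin{equation}\label{eq:final}
\frac{N^2\alpha^2}{n^2}+\frac1n\ge\frac{c_1}{H_n},\qquad H_n=1+\frac{n\epsilon^2}D+n\delta+n^2a .
\end{equation}
After decreasing $c_1$, this also holds when $r>1/2$.

Take $\epsilon_0\le c_1/12$ and $n=\min\{N,\lfloor c_1/(6a)\rfloor\}$. If $n<6/c_1$, then $N=\mathcal O(1)$ or $1/a=\mathcal O(1)$, and the claimed bound follows from Eq.~\eqref{eq:twopoint}. Otherwise $H_n\le c_1n/2$, and Eq.~\eqref{eq:final} gives
\[
\frac{N^2\alpha^2}{n^2}\ge\frac{c_1}{2H_n}\ge\frac1n .
\]
If $n=N$, then $\alpha^2\ge c_1/(2H_N)$. If $n<N$, then $\alpha^2\ge n/N^2\ge c/(N^2a)$. In both cases $\alpha^2\ge c\min\{\mathcal R,1/(N^2a)\}$, as required.
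\end{proof}

\section{Discussion}\label{sec:discussion}

\subsection{Connections between Trainability and Privacy}

Algorithm~\ref{alg:agg} can replace the averaging step in the training of any model. If each step uses a fresh batch of clients, Theorem~\ref{thm:privacy} holds unchanged for the entire run.

For the VQCs of Ref.~\cite{heredge}, more is true. Their weakness is that a snapshot of polynomial length is enough to train the model. With private aggregation the same fact means that one round of messages is enough for all training. Consider the mean squared cost
\[
\mathtt{Cost}(\bm\theta)=\frac1N\sum_i\big(y_{\bm\theta}(\mathbf x_i)-y_i\big)^2 .
\]

\begin{corollary}[Private Training in One Round]\label{cor:lasa}
Suppose that the ansatz is Lie algebra supported, that $|y_i|\le1$, and that $\|\bm\mu\|\,\|\esnap(\mathbf x)\|\le b$ for all $\mathbf x$. After one run of Algorithm~\ref{alg:agg}, the server has an explicit function $\widehat{\mathtt{Cost}}$ with
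\[
\E\sup_{\bm\theta}\big|\widehat{\mathtt{Cost}}(\bm\theta)-\mathtt{Cost}(\bm\theta)\big|\le\frac{13(b^2+1)(\dim\g+1)\sqrt{\ln N}}{\tau N}.
\]
\end{corollary}

\begin{proof}
Put
\[
u_i=\tfrac1{\sqrt2}\big(\|\bm\mu\|\esnap(\mathbf x_i)/b,\ y_i\big),\qquad
v_{\bm\theta}=\sqrt2\big(b\,\mathrm{Ad}_{\mathbf U(\bm\theta)}^{\mathsf T}\bm\mu/\|\bm\mu\|,\ -1\big).
\]
Then $\|u_i\|\le1$ and $\|v_{\bm\theta}\|^2=2(b^2+1)$. Aggregate $g_i=u_i\otimes u_i$, which has dimension $(\dim\g+1)^2$. By Eq.~\eqref{eq:snapshot}, $\mathtt{Cost}(\bm\theta)=\ip{v_{\bm\theta}\otimes v_{\bm\theta}}{\bar g}$. Replace $\bar g$ with $\hat g$ and apply Theorem~\ref{thm:accuracy}.
\end{proof}

When $\g$ has a basis of Pauli strings, one may take $b=\|\mathbf O\|_{\mathrm{op}}\sqrt{\dim\g}$. For a polynomial DLA and $\tau=N^{-1/4}$, the entire landscape is then learned with error $\mathrm{poly}(d)\,N^{-3/4}\sqrt{\log N}$. This decays faster than the sampling error $N^{-1/2}$, while the leakage about each client tends to zero. In this setting a small DLA is compatible with protection against both kinds of breach.

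\subsection{Scope and Future Directions}

The advantage comes from how gradients are transmitted. It requires a quantum channel from the server to the clients, and it is equally available when the model itself is classical. We do not claim that a VQC which publishes its gradients is more private than a classical model that does so.

The accuracy analysis assumes noiseless entanglement across all $N$ clients. Heisenberg scaling is fragile \cite{dkg}, so a large implementation would need error correction. The privacy analysis requires only that the client's own device works as specified.

The classical impossibility has two forms. For one-pass protocols it holds against an efficient server, and for any number of rounds it holds against an unbounded one. Classical protocols can evade it with a trusted party, with enough honest clients linked by private channels, or with both further rounds and computational assumptions. Algorithm~\ref{alg:agg} uses none of these.

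Theorem~\ref{thm:rates} shows that no substantial advantage remains when $\delta$ is negligible. The separation is largest for reconstruction, which is the notion of breach studied by Heredge et al. We do not know whether quantum protocols that visit each client many times can beat the rate in Theorem~\ref{thm:rates}, or whether its logarithmic factors are necessary.

\section{Conclusion}\label{sec:conclusion}

We have shown that a quantum privacy advantage exists in federated learning and needs no hardness assumption. With classical messages and no trusted party, the server's total uncertainty about the individual gradients is bounded by the error of their sum. Weak phases applied to an entangled state break this bound by a factor that grows almost linearly with the number of clients, even when the attacker supplies the state. This separates almost complete reconstruction from an exponentially small chance of any reconstruction, on a task that is easy to learn. The matching lower bound determines the size of the advantage for gradient averaging, up to logarithms, among all one-pass protocols.

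\end{document}
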